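# Generalized multiple depot traveling salesmen problem – the limits of facet lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized multiple depot traveling salesmen problem (GMDTSP), routes based at depots must together visit at least one target of every cluster. The standard way to obtain facets of its polytope is to lift facets of the face on which all targets are visited. We bound what this method can achieve by studying the relaxation formed by *all* valid inequalities that are tight somewhere on that face. For every $\rho\ge2$ and any number of depots, we construct metric instances with clusters of size at most $\rho$ on which this relaxation has integrality gap arbitrarily close to $\rho$. The sub-tour relaxation alone has gap at most $2\rho$ on metric instances. On tree metrics with all depots at one point, which include our instances, its gap is at most $\rho$, so lifting gives no worst-case improvement there. With unbounded clusters and a fixed number of depots, the construction gives a gap of $\Omega(\log n)$ for $n$ targets. The results hold with one route or unlimited routes per depot, and so also cover the classical generalized traveling salesman polytope.

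## 1 Introduction

An instance of the GMDTSP has a set $D$ of $k$ depots and a set $T$ of $n$ targets, partitioned into clusters. The edge set $E$ consists of all pairs of vertices other than pairs of depots, and edge $e$ has cost $c_e\ge0$. One seeks a cheapest collection of cycles, each through exactly one depot, that visits at least one target of each cluster. Singleton clusters give the multiple depot traveling salesmen problem (MDTSP). One depot with one cycle gives the generalized traveling salesman problem (GTSP), with the depot as a singleton cluster.

The MDTSP polytope $Q$ is a face of the GMDTSP polytope $P$. Sundar and Rathinam (2015) show that every facet of $Q$ can be lifted to a facet of $P$. They build a branch-and-cut algorithm on the lifted sub-tour, path elimination, comb and T-comb inequalities. The natural way to improve their relaxation is to lift more facets, in more orders. We ask how good the bound would be if this programme were carried to completion.

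Our main result, Proposition 3.1, gives metric instances with clusters of size at most $\rho$, for any $\rho\ge2$ and $N\geq2\rho$, on which:

1. the optimum is $2(N-\rho+1)$;
2. the sub-tour relaxation already gives a bound of at least $2N/\rho$;
3. all liftings of all facets of $Q$ together give at most $2N/\rho+\varepsilon$.

Thus an exact description of the routing part of the problem, lifted in every possible way, can close an arbitrarily small fraction of the gap.

### 1.1 Related work

Sequential lifting is due to Padberg (1975), and simultaneous lifting was studied by Zemel (1978). Fischetti et al. (1995) lifted facets of the traveling salesman polytope to the GTSP. Sundar and Rathinam (2015) extended this to several depots, starting from the facets of Benavent and Martínez (2013). These are the closest works, and they do not analyze the worst-case strength of the resulting relaxations.

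More is known about cut relaxations. Slavík (1997) obtained a ratio of $3\rho/2$ for the metric GTSP by threshold rounding, and our Proposition 2.1 is a routine variant of this. Deppert et al. (2023) show that the sub-tour relaxation of the MDTSP has gap approaching 2. Halperin et al. (2007) prove a nearly log-squared gap for the standard relaxation of the group Steiner tree problem. Goemans (1995) compares particular classes of traveling salesman inequalities in the worst case. Cheung (2005) and Watson (2011) prove traveling salesman gaps for lift-and-project hierarchies, which use a different notion of lifting.

These lower bounds do not cover the relaxation studied here, which is exact for the MDTSP. Hardness of approximation does not bound its gap either, since optimizing over it is already NP-hard. We know of no earlier lower bound on its gap.

Our instances are built around the complete $\rho$-uniform hypergraph, the classical gap example for set cover. The new step is to show that, after suitable padding, a cheap fractional point satisfies every lifted inequality. This requires no knowledge of the facets of $Q$.

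The paper proceeds as follows. Sec. 2 defines the relaxations and gives the upper bounds. Sec. 3 describes the instances and states the main result, which is proved in Sec. 4.

## 2 Problem Formulation

For vertex sets $S$ and $S'$, let $\gamma(S)$ be the edges inside $S$, $\delta(S)$ the edges leaving $S$, and $(S:S')$ the edges between $S$ and $S'$. We write $x(F)=\sum_{e\in F}x_e$.

A *route* is a closed walk $d,t_1,\dots,t_j,d$ through one depot and distinct targets. If $j=1$, it uses an edge twice. For bookkeeping we allow the empty route, a loop $dd$ that has no variable and has coefficient zero in every linear function. A *routing* is a collection of routes with no common target and at most $b$ routes at each depot. It is *feasible* if it meets every cluster and *full* if it visits every target.

Sundar and Rathinam define the problem with $b=1$. Their integer program, like the model of Benavent and Martínez, places no bound on the number of routes. We therefore treat both $b=1$ and $b=\infty$.

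Identify a routing with its edge multiplicity vector $x$, and eliminate the visit variables by setting $y_v=x(\delta(v))/2$. Let $P$ and $Q$ be the convex hulls of the feasible and the full routings. The sub-tour relaxation $P_{\rm sec}$ is given by

$$x\ge0,\qquad y_v\le1\ \ (v\in T),\qquad \sum_{v\in C}y_v\ge1\ \ (C\text{ a cluster}),\qquad x(\delta(S))\ge2y_v\ \ (v\in S\subseteq T).$$

We write $\operatorname{lp}(\cdot)$ for the minimum of $c\cdot x$ over a relaxation, and $\operatorname{opt}=\operatorname{lp}(P)$. The integrality gap is $\operatorname{opt}/\operatorname{lp}$. Costs are *metric* if they are distances between points of a metric space. Several vertices may occupy the same point.

**Proposition 2.1.** *If the costs are metric and all clusters have size at most $\rho$, then $\operatorname{opt}\le2\rho\operatorname{lp}(P_{\rm sec})$. For a tree metric with all depots at one point, $\operatorname{opt}\le\rho\operatorname{lp}(P_{\rm sec})$.*

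**Proof.** Let $x\in P_{\rm sec}$ and $W=\{v:y_v\ge1/\rho\}$. Then $W$ meets every cluster, and $x(\delta(S))\ge2/\rho$ whenever $S\subseteq T$ meets $W$.

Contract $D$ to a root. The vector $\rho x/2$ has value at least 1 on every cut separating a vertex of $W$ from the root. Some Steiner tree on $W$ and the root costs at most twice as much as any such nonnegative vector (Goemans and Williamson, 1995). Undoing the contraction, doubling and shortcutting gives a feasible routing of cost at most $2\rho\,c\cdot x$, with at most one route per depot.

For a tree metric, root the tree at the depots. Each tree edge above a vertex of $W$ defines a cut of $x$-value at least $2/\rho$. A depth-first tour of these edges therefore costs at most $\rho\,c\cdot x$. ∎

### 2.1 Lifted inequalities

Call an inequality *anchored* if it is valid for $P$ and tight at some full routing. Define

$$R=\{x\in\mathbb R^E: x\text{ satisfies every anchored inequality}\}.$$

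A lifting of an inequality $a\cdot x\ge\eta$ that supports $Q$ is a valid inequality for $P$ of the form

$$a\cdot x+\sum_{v\in T}\beta_v(1-y_v)\ge\eta .$$

The added terms vanish on $Q$. Hence every lifting, sequential or simultaneous, of every nonempty face of $Q$ is anchored. If all clusters are singletons, then $R=P$.

For $n\ge3$ we have $P\subseteq R\subseteq P_{\rm sec}$. Indeed, each bound and each sub-tour constraint is tight at a suitable single route through $T$. So is $x(\delta(C))\ge2$ for a cluster $C$, and this implies the cluster constraint.

## 3 Problem instances

Fix $\rho\ge2$, $N\ge2\rho$ and $k\ge1$. Let $M$ be a large eighth power and put $M_0=M^{24}$. The costs are distances in a star with unit edges and leaves $1,\dots,N$. All depots are at the centre. There are two kinds of targets.

- **Main targets.** For each $\rho$-element set $B$ of leaves there is a *main cluster* $C_B$, with one target at each leaf of $B$. There are $r=\rho\binom N\rho$ main targets, and $s(v)$ denotes the leaf of $v$.
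- **Fillers.** Each leaf $s$ has a set $X_s$ of $M$ *leaf fillers*, and the centre has a set $X_0$ of $M_0$ *centre fillers*. Each leaf filler forms a two-element cluster with its own centre filler. The remaining centre fillers are singleton clusters.

Main targets and leaf fillers together are the *leaf targets*.

**Proposition 3.1 (main result).** *Let $b\in\{1,\infty\}$ and $0<\varepsilon\le1$. For some $M$ bounded by a fixed polynomial in $r$, $k$ and $1/\varepsilon$, this instance satisfies*

$$\operatorname{opt}=2(N-\rho+1),\qquad \frac{2N}{\rho}\le\operatorname{lp}(P_{\rm sec})\le\operatorname{lp}(R)\le\frac{2N}{\rho}+\varepsilon .$$

Only the last inequality is difficult. If $T_s$ is the set of targets at leaf $s$, then $c\cdot x=\sum_s x(\delta(T_s))$. A feasible routing misses at most $\rho-1$ leaves, and one route through $X_0$ and all targets of $N-\rho+1$ leaves is feasible. This gives the optimum. For $x\in P_{\rm sec}$ we have $\sum_{s\in B}x(\delta(T_s))\ge2\sum_{v\in C_B}y_v\ge2$. Averaging over $B$ gives $c\cdot x\ge2N/\rho$. The upper bound on $\operatorname{lp}(R)$ is proved in Sec. 4.

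**Corollary 3.1.** *Fix $k\ge1$ and $b\in\{1,\infty\}$.*

1. *For metric costs and clusters of size at most $\rho$, where $\rho\ge2$, the supremum of the gap of $R$ lies between $\rho$ and $2\rho$.*
2. *If the costs are further restricted to tree metrics with all depots at one point, the supremum is exactly $\rho$, both for $R$ and for $P_{\rm sec}$.*
3. *With unrestricted cluster sizes, there are metric instances with arbitrarily large $n$ on which $R$ has gap $\Omega(\log n)$.*

**Proof.** For (1) and (2), let $N\to\infty$ and use Proposition 2.1. For (3), take $N=2\rho$ and $\varepsilon=1$. The gap is at least $2(\rho+1)/5$, while $\log n$ is at most a constant times $\rho$. ∎

## 4 Polyhedral analysis

Throughout this section, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $r$ and $k$. This factor never depends on $M$ or on the inequality under study. We take $M$ larger than a suitable polynomial of this kind, and put

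$$\tau=M^{-1/8},\qquad m=M^{3/4}.$$

Let $\langle F\rangle$ be the vector with value $1/|F|$ on each edge of $F$ and zero elsewhere. Define

$$z^1=\frac2\rho\sum_{v\text{ main}}\langle v:X_{s(v)}\rangle+\frac2\rho\sum_{s=1}^N\langle X_s:X_0\rangle+2\sum_{d\in D}\langle d:X_0\rangle+\Big(M_0-k-\frac N\rho\Big)\langle\gamma(X_0)\rangle. \tag{1}$$

Then $c\cdot z^1=2N/\rho$, and every depot and centre filler has degree 2 in $z^1$. We will show that a small perturbation of $z^1$ lies in $R$.

The idea is as follows. Suppose an inequality is tight at a full routing $q$, and regard its coefficients as edge weights. Then no feasible change of $q$ decreases the weight. Deleting a stretch of $q$ with slightly fewer than $\rho M$ leaf fillers exhausts at most $\rho-1$ leaves. Any main cluster that is lost can therefore be restored at a leaf that is still visited. Averaging over all stretches produces the terms of Eq. (1). The fillers make the other repairs negligible in weight.

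### 4.1 Size of the coefficients

The *classes* are the filler classes $X_0,\dots,X_N$, together with a singleton class for each depot and each main target. Let $\varphi$ be a uniformly random permutation of the vertices that preserves every class. For a routing $p$, put $\bar p=\mathbb E[\varphi p]$. These permutations have $O(1)$ orbits on $E$.

Let $\mathcal F$ be the family of routings that visit all of $X_0$ and meet every main cluster. Its members are feasible, and it is invariant under $\varphi$. A *reference routing* is a member of $\mathcal F$ of cost at most $4r$.

We often use the following reference routing $p_0$, which may be based at any depot. It is a single route through $X_0$, with the main targets inserted one at a time between its first $r+1$ centre fillers.

In Secs. 4.1–4.3 we fix an affine function $\sigma(x)=a\cdot x-\eta$ and a full routing $q$ such that

$$\sigma\ge0\text{ on }\mathcal F,\qquad \sigma(q)=0,\qquad \sigma(\bar p)\le1\text{ for every reference routing }p. \tag{2}$$

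We call $a_e$ the *weight* of $e$ and write $a(p)=a\cdot p$.

Let $U$ be the set of centre fillers adjacent in $q$ to a leaf target, and let $X^*=X_0\setminus U$. Note that $|U|=O(M)$. The equations $x(\delta(o))=2$ for $o\in X_0$ hold on $\mathcal F$ and at $z^1$. Adding multiples of them to $\sigma$, we may assume

$$\sum_{g\in X^*\setminus\{o\}}a_{og}=0\qquad\text{for all }o\in X_0. \tag{3}$$

The multipliers on $X^*$ solve a system with the nonsingular matrix $(|X^*|-2)I+J$, where $J$ is the all-ones matrix. Those on $U$ are then chosen individually.

For $w\notin X_0$, let $\mu(w)$ be the mean weight of $(w:X_0)$. For $w\in X_0$, put $\mu(w)=0$. If $b=k=1$, the equation $x(\delta(d))=2$ is also available, and we use it to make $\mu(d)=0$. Finally, let $\alpha_v$ be the mean weight of $(v:X_{s(v)})$, and let $\omega_s$ be the mean weight of $(X_s:X_0)$.

**Lemma 4.1.**

1. *For every filler class $X$, $\sum_{e\in\gamma(X)}|a_e|=O(|X|)$.*
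2. *The mean of $|a_e|$ is $O(1)$ on each orbit $(X_s:X_0)$, $(d:X_0)$ and $(v:X)$, where $v$ is a main target and $X$ is a filler class.*
3. *If $b=\infty$, then $|\mu(d)|=O(1/M_0)$ for every depot $d$.*

**Proof.** (1) Suppose a routing has $j$ disjoint blocks of consecutive fillers from one class. Suppose each block has the same two forms, and the forms can be chosen independently without leaving $\mathcal F$. Let $p$ use all the first forms and $p'$ all the second forms, and assume both are reference routings.

After applying $\varphi$, let $\Delta$ be the weight of the first form of a block minus that of the second. We can decrease the weight of $\varphi p$ by the sum of the positive parts of the $\Delta$'s, and that of $\varphi p'$ by the sum of the negative parts. Hence Eq. (2) gives

$$\mathbb E|\Delta|\le2/j. \tag{4}$$

For a leaf class $X$, insert $X$ into $p_0$ as one stretch. Use $\lfloor M/3\rfloor$ blocks with the forms $g_1g_2g_3$ and $g_1g_3$. Since $2a_{g_1g_2}=\Delta(g_1,g_2,g_3)+\Delta(g_2,g_1,g_3)$, the mean of $|a_e|$ on $\gamma(X)$ is $O(1/M)$.

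For $X_0$, use at least $M_0/5$ blocks of $p_0$ with the forms $g_1g_2g_3g_4$ and $g_1g_3g_2g_4$. Then

$$\Delta=a_{g_1g_2}+a_{g_3g_4}-a_{g_1g_3}-a_{g_2g_4}.$$

Given $g_1$ and $g_2$, the event $g_3,g_4\in X^*$ has probability at least $1/2$. By Eq. (3), the mean of $\Delta$ on this event is $\lambda a_{g_1g_2}$. With $h=|X^*|$, the factor $\lambda$ is $1$, $h/(h-1)$ or $(h-1)/(h-3)$, according as zero, one or two of $g_1,g_2$ lie in $X^*$. Thus $|a_{g_1g_2}|\le2\,\mathbb E[\,|\Delta|\mid g_1,g_2]$, and Eq. (4) applies.

(2) and (3). For any two reference routings, Eq. (2) gives $\mathbb E|a(\varphi p)-a(\varphi p')|\le2$. Take two that differ by the insertion of a leaf target $w$ between two fillers $g,g'$ of a class not containing $w$. By (1), $\mathbb E|a_{wg}+a_{wg'}|=O(1)$. The identity

$$2a_{wg}=(a_{wg}+a_{wg'})+(a_{wg}+a_{wg''})-(a_{wg'}+a_{wg''})$$

settles the orbits $(X_s:X_0)$ and $(v:X)$.

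For a depot $d$, compare reference routes that start $d,g,g',g''$ and $d,g',g,g''$, with $g,g',g''\in X_0$. This gives $\mathbb E|a_{dg}-a_{dg'}|=O(1)$, and hence $\mathbb E|a_{dg}-\mu(d)|=O(1)$.

It remains to bound $\mu(d)$. Move $j$ centre fillers $g$ from the interior of the long centre stretch of $p_0$ to separate routes $d,g,d$. By (1), this changes the mean weight by $j(2\mu(d)+O(1/M_0))$. By Eq. (2), the change is at most 1 in absolute value. If $b=\infty$, take $j=\lfloor M_0/2\rfloor$. If $b=1$ and $k\ge2$, take $j=1$ and base $p_0$ at another depot. If $b=k=1$, then $\mu(d)=0$ already. ∎

In particular, $|\alpha_v|$ and $|\omega_s|$ are $O(1)$, and $|\mu(w)|=O(M)$ for every vertex $w$. The next lemma controls the edges that we will delete.

**Lemma 4.2.** *In any routing, the negative weights of edges with a filler end sum to at least $-O(1)$.*

**Proof.** Colour the edges of each route alternately with two colours, and then subdivide the colour classes. This splits the edges in question into $O(1)$ sets $F$ with the following properties. Each $F$ lies in one orbit, has no two edges with a common target, and covers at most a quarter of any filler class. If $b=1$, we also make each depot edge a set by itself. It suffices to show that $a(F)\ge-O(1)$.

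We build a member of $\mathcal F$ containing $F$. Below, each $*$ is a new filler, not covered by $F$, from the class of the covered filler or fillers next to it.

- If $F=\{u_1w_1,u_2w_2,\dots\}$ joins fillers, with all $u_i$ in one class and all $w_i$ in one class, form the path $*\,u_1w_1*w_2u_2*u_3w_3\cdots*$.
- If $F=\{vu\}$ with $v$ a main target, form the path $*\,v\,u\,*$, with both stars in the class of $u$.
- If $F=\{du_1,du_2,\dots\}$, form the routes $d\,u_1*u_2\,d$, $\ d\,u_3*u_4\,d$, and so on.

Put the unused centre fillers and main targets on a route shaped like $p_0$. In the first two cases, insert the path between two of its centre fillers. In the third case, base this route at $d$, and start it with $d\,u\,*$ if an edge $du$ is left over.

Now permute the uncovered fillers at random within their classes. Each covered filler has one edge outside $F$, and its other end is uniform over at least half of the class. Every other edge outside $F$ is uniform over at least half of its orbit. By Lemma 4.1(1), the edges outside $F$ that lie within classes have total expected absolute weight $O(1)$. There are $O(1)$ further edges outside $F$, and Lemma 4.1(2) applies to them.

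Since $\sigma\ge0$ on $\mathcal F$, we obtain $a(F)\ge\eta-O(1)$. Finally, $\eta\ge a(\bar p_0)-1\ge-O(1)$ by Lemma 4.1. ∎

We record two consequences. First, every edge lies in some routing, so there is $K=O(1)$ with $a_e>-K$ for all edges with a filler end. Let $Z$ be a set of fillers, let $w\notin Z$, and let $\nu$ be the mean weight of $(w:Z)$. For $0<t\le1$, Markov's inequality applied to $a_{wg}+K$ gives

$$\big|\{g\in Z: a_{wg}\le\nu+t(\nu+K)\}\big|\ge t|Z|/2. \tag{5}$$

Second, call a filler $u$ of class $X$ *regular* if at most $|X|^{1/2}$ fillers $g\in X$ have $|a_{ug}|>|X|^{-1/8}$. By Lemma 4.1(1), all but $O(|X|^{5/8})$ members of $X$ are regular.

### 4.2 Local changes to a routing

The first operation is the classical 2-opt move (Croes, 1958), applied at a place chosen by counting.

**Lemma 4.3.** *Let $X$ be a filler class and $t=|X|^{-1/8}$. Let $p$ be a routing that visits a set $Y\subseteq X$ with $|Y|\ge|X|^{3/4}/2$. There are $o_1,o_2\in Y$ with $|a_{o_1o_2}|\le t$, and routings $p'$ and $p''$, such that:*

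1. *$p'$ visits the same targets as $p$ and contains the edge $o_1o_2$;*
2. *$p''$ visits the same targets as $p$, except $o_1$ and $o_2$.*

*Each arises from $p$ by deleting at most four edges and adding two. The deleted edges are incident to $o_1$ or $o_2$ and have weight at least $-t$. Each added edge has weight at most $t$, unless $X$ is a leaf class and the edge lies in $\gamma(X_0)$.*

**Proof.** Orient the routes, and write $o^-$ and $o^+$ for the predecessor and successor of $o$. Discard from $Y$ the fillers incident in $p$ to an edge of weight below $-t$. By Lemma 4.2 there are $O(1/t)$ of them.

Group the rest by the depot of their route and the classes of $o^-$ and $o^+$. Some group $Y'$, with depot $d$, has at least $|X|^{3/4}/O(1)$ members. On $Y'$, each of the maps $o\mapsto o^-$ and $o\mapsto o^+$ is either constantly $d$ or an injection into a filler class.

Call a pair $o_1,o_2\in Y'$ bad if the two are adjacent in $p$. Also call it bad if one of $o_1o_2$, $o_1^-o_2^-$, $o_1^+o_2^+$ lies within a filler class of size at most $|X|$ and has absolute weight above $t$. By Lemma 4.1(1), there are $O(|X|^{9/8})$ bad pairs. There are at least $|X|^{3/2}/O(1)$ pairs in all, so some pair is not bad.

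Concatenate the routes at $d$ into one closed walk, with $o_1$ before $o_2$. Reversing the part from $o_1^+$ to $o_2$ gives

$$d\cdots o_1^-\,o_1\,o_2\,o_2^-\cdots o_1^+\,o_2^+\cdots d .$$

This walk has the same number of visits to $d$, and defines $p'$. Skipping $o_1$ and $o_2$ in it gives $p''$. ∎

The second operation replaces prescribed edges by detours through the centre, whatever their own weights are.

**Lemma 4.4.** *Let $p$ be a routing that visits all of $X_0$. Let $F$ be a collection of at most $M^{3/2}$ of its edges, with loops and second copies allowed. Some routing visits the same targets as $p$ and has weight at most*

$$a(p)-a(F)+\sum_{ww'\in F}\big(\mu(w)+\mu(w')\big)+O(\tau).$$

**Proof.** Put $t=M_0^{-1/8}=M^{-3}$. For a vertex $w$, let $Y_w$ consist of the regular centre fillers $g\neq w$ that are not ends of edges of $F$ and satisfy $a_{wg}\le\mu(w)+t(\mu(w)+K)$. Apply Eq. (5) with $Z=X_0$ if $w\notin X_0$, and with $Z=X^*\setminus\{w\}$ otherwise. In the second case the mean is zero by Eq. (3). We obtain $|Y_w|\ge M_0^{7/8}/5$.

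Treat the edges $ww'\in F$ in turn. By Lemma 4.3(2), remove two fillers $g_1,g_2\in Y_w$ from the routing. Since $g_2$ is regular, we can apply the lemma again to the visited fillers $g\in Y_{w'}$ with $|a_{g_2g}|\le t$. This removes two more fillers $g_3,g_4$. Each application adds at most $6t$ to the weight and deletes no edge of $F$.

Replace $ww'$ by the path $w\,g_1g_2g_3g_4\,w'$. Its weight is at most $\mu(w)+\mu(w')+O(tM)$, and the set of visited targets is restored. The total error is $O(tM|F|)=O(M^{-1/2})$. ∎

The third operation restores a main target at a leaf where many fillers are still visited.

**Lemma 4.5.** *Let $v$ be a main target. Let $p$ be a routing that visits all of $X_0$ and at least $m$ fillers of $X_{s(v)}$, but not $v$. Some routing visits $v$ and all targets of $p$, visits no other new main target, and has weight at most $a(p)+2\alpha_v+O(\tau)$.*

**Proof.** By Eq. (5), at least $\tau M/2-O(M^{5/8})\ge m$ regular fillers $u\in X_{s(v)}$ have $a_{vu}\le\alpha_v+\tau(\alpha_v+K)$. If two of them are unvisited, call them $u$ and $u'$. Otherwise, remove two of them, $u$ and $u'$, by Lemma 4.3(2), and apply Lemma 4.4 to any added edges in $\gamma(X_0)$. Since $\mu$ vanishes on $X_0$, the weight rises by at most $O(\tau)$.

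By regularity, at least $m-2-2\sqrt M\ge m/2$ visited fillers $g\in X_{s(v)}$ have both $|a_{gu}|\le\tau$ and $|a_{gu'}|\le\tau$. Apply Lemma 4.3(1) to them, and replace the resulting edge $o_1o_2$ by the path $o_1\,u\,v\,u'\,o_2$. If the other added edge lies in $\gamma(X_0)$, apply Lemma 4.4 to it. These changes add at most $2\alpha_v+O(\tau)$. ∎

### 4.3 Averaging over the tight routing

**Proposition 4.1.** *Under Eq. (2), $\sigma(z^1)\ge-O(\tau)$.*

**Proof.** Call an edge *outer* if one of its ends is a leaf target, and *inner* otherwise. Let $A$ be the total weight of the outer edges of $q$, and let $e_d$ be their number at depot $d$. Both count multiplicities.

*Step 1: the inner edges.* If $b=1$, give each unused depot of $q$ an empty route. By Eq. (3), a random Hamiltonian path on $X^*$ has mean weight zero, so some such path $H$ has $a(H)\le0$.

Remove $X^*$ from $q$ by shortcutting, and insert $H$ at one of the vacated places. If $b=\infty$, discard the empty routes. The result $q'$ is a full routing with the same outer edges as $q$. It has $O(M)$ inner edges outside $H$, and we apply Lemma 4.4 to these. Since every full routing has weight at least $\eta$,

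$$\eta\le A+\sum_d\big(\deg_{q'}(d)-e_d\big)\mu(d)+O(\tau),$$

where a loop counts twice in the degree. If $b=1$, every depot has degree 2. If $b=\infty$, the degrees are $O(M)$ and $|\mu(d)|=O(1/M_0)$. In both cases,

$$\eta\le A+\sum_d(2-e_d)\mu(d)+O(\tau). \tag{6}$$

*Step 2: segments.* Orient the routes of $q$ and list them one after another, cyclically. Let $f_1,\dots,f_{NM}$ be the leaf fillers in this order, with indices modulo $NM$. Put $L=\rho(M-m)$, and let *segment $j$* be the part of the list from $f_j$ to $f_{j+L}$. Each edge occurrence of $q$ and each main target lies in exactly $L$ segments.

Call leaf $s$ *open at $j$* if at least $m$ fillers of $X_s$ lie outside segment $j$, and *closed at $j$* otherwise. A closed leaf has at least $M-m+1$ fillers among the $L+1$ leaf fillers of the segment. So at most $\rho-1$ leaves are closed at any $j$.

We claim that for every main target $v$ and every set $B'$ of at most $\rho-1$ leaves,

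$$\big|\{j: v\text{ lies in segment }j\text{ and all of }B'\text{ is closed at }j\}\big|\le L-|B'|(M-2m). \tag{7}$$

This is clear if $B'$ or the set on the left is empty. Otherwise, let $j_1\le j_2$ be the first and last such indices among the $L$ consecutive segments containing $v$. Since $2L<NM$, these two segments share exactly $L+1-(j_2-j_1)$ leaf fillers. Each leaf of $B'$ contributes at least $M-2m+2$ of them. Hence $j_2-j_1+1\le L-|B'|(M-2m)$, which proves the claim.

*Step 3: choosing the main targets to restore.* We choose sets $I_j$ of main targets with the following properties.

- (a) Each $v\in I_j$ lies in segment $j$, and $s(v)$ is open at $j$.
- (b) The set $I_j$ meets every main cluster contained in segment $j$.
- (c) Each main target $v$ belongs to $n_v$ of the sets, where $M-2m\le n_v\le M+\rho m$.

Fix a cluster $C_B$. We wish to assign each segment containing $C_B$ to an open leaf of $B$, using each leaf at most $M+\rho m$ times. Every segment has an open leaf in $B$. For nonempty $B''\subseteq B$, Eq. (7) bounds the number of these segments whose open leaves in $B$ all lie in $B''$ by

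$$L-(\rho-|B''|)(M-2m)=\rho m+|B''|(M-2m)\le|B''|(M+\rho m).$$

So the assignment exists by Hall's theorem. Put the corresponding member of $C_B$ into $I_j$. Doing this for every $B$ gives (a), (b) and the upper bound in (c).

By Eq. (7) with $B'=\{s(v)\}$, at least $M-2m$ indices $j$ satisfy (a) for a given $v$. We can therefore add $v$ to further sets until the lower bound in (c) holds.

*Step 4: the outer edges.* Let $A_j$ be the weight of the outer edges in segment $j$, and let $e_{d,j}$ be their number at depot $d$. Starting from $q$, shortcut all leaf targets strictly inside segment $j$.

Cut the outer edges of the segment into pieces at the vertices that are not removed. Each piece becomes a single edge, or a loop if an entire route is emptied. This gives $O(M)$ edges. Their ends are $f_j$ once, $f_{j+L}$ once, each depot $d$ exactly $e_{d,j}$ times, and otherwise centre fillers. Apply Lemma 4.4 to these edges.

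Next, restore the members of $I_j$ one at a time by Lemma 4.5, which applies by (a). By (b), the final routing belongs to $\mathcal F$, so its weight is at least $\eta=a(q)$. Therefore

$$A_j\le\sum_de_{d,j}\,\mu(d)+\mu(f_j)+\mu(f_{j+L})+2\sum_{v\in I_j}\alpha_v+O(\tau).$$

Sum this over the $NM$ values of $j$, and use $\sum_{f\in X_s}\mu(f)=M\omega_s$:

$$LA\le L\sum_de_d\,\mu(d)+2M\sum_s\omega_s+2\sum_vn_v\alpha_v+O(\tau M).$$

Both $M/L$ and, by (c), $n_v/L$ equal $1/\rho+O(\tau)$. Since $|\omega_s|$ and $|\alpha_v|$ are $O(1)$, dividing by $L$ and substituting into Eq. (6) gives

$$\eta\le2\sum_d\mu(d)+\frac2\rho\sum_s\omega_s+\frac2\rho\sum_v\alpha_v+O(\tau). \tag{8}$$

The three sums in Eq. (8) are the weights of the first three terms of Eq. (1). By Eq. (3), $a(\gamma(X_0))=a(\gamma(U))\ge-K|U|^2$. So the fourth term has weight at least $-O(M^2/M_0)$. It follows that $a\cdot z^1\ge\eta-O(\tau)$. ∎

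### 4.4 Proof of Proposition 3.1

It remains to absorb the error with one point of $P$ that does not depend on the inequality. We use the standard maximum-volume argument behind barycentric spanners (Awerbuch and Kleinberg, 2008).

The vectors $\bar p$, for reference routings $p$, are constant on edge orbits. Their affine hull thus has dimension $\ell=O(1)$. Choose $\ell+1$ of them that span a simplex of maximum volume, and let $z^0$ be its barycentre. Then $z^0\in P$ and $c\cdot z^0\le4r$.

By maximality, every $\bar p$ has barycentric coordinates in $[-1,1]$ with respect to this simplex. Hence every affine function $\sigma$ that is nonnegative on $P$ satisfies

$$\sigma(\bar p)\le(\ell+1)\,\sigma(z^0)\qquad\text{for all reference routings }p.$$

Now let $\sigma\ge0$ be any anchored inequality. For every $S>(\ell+1)\sigma(z^0)$, the function $\sigma/S$ satisfies Eq. (2). Apply Proposition 4.1 and let $S$ decrease to its lower limit. This gives

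$$\sigma(z^1)\ge-\theta\,\sigma(z^0),$$

where $\theta=O(\tau)$ is positive and independent of $\sigma$.

Choose $M$, polynomial in $r$, $k$ and $1/\varepsilon$, so that $\theta\le\varepsilon/(4r)$. Put $z=(1-\theta)z^1+\theta z^0$. Then $\sigma(z)\ge\theta^2\sigma(z^0)\ge0$ for every anchored inequality, so $z\in R$. Its cost is at most $2N/\rho+4r\theta\le2N/\rho+\varepsilon$. ∎

## 5 Conclusion

For metric costs and clusters of size at most $\rho$, lifting from the MDTSP polytope cannot bring the worst-case gap below $\rho$, while the sub-tour relaxation already achieves $2\rho$. Any relaxation with a worst-case gap below $\rho$ must use inequalities that are slack at every full routing. On our instances, the single inequality $\sum_sx(\delta(T_s))\ge2(N-\rho+1)$ closes the whole gap. Its left side is at least $2N$ on $Q$, so it is not a lifting.

The instances are large, and the result concerns the worst case rather than benchmark performance. Two questions remain open. The first is the exact worst-case gap of $R$ between $\rho$ and $2\rho$ for general metrics. The second is whether that gap can grow faster than $\log n$ when cluster sizes are unrestricted.
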